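# Sharp error bounds for distributed optimal control of linear thermo-poroelasticity with small effective storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Lee's error estimates for the dG(0) finite element approximation of thermo-poroelastic optimal control can be improved. We consider square-integrable targets, zero initial data and body force, and storage matrices $S_0+\delta S_1$ with effective storage $\delta\in[0,1]$. Both pressure and temperature are tracked, and the control bounds have zero in their interior. Suppose that pressure and temperature have different Dirichlet boundaries. Under $H^2$ elliptic regularity, on quasi-uniform meshes with time step $\tau$, the worst-case control error has the exact order
$$\frac{h^2}{\sqrt{\delta+h^2}}+\frac{\tau}{\delta+\tau}$$
for inf-sup stable elements of any fixed degree. The first term becomes $h^2$ if the two sets of boundary conditions match, or if the mesh is suitably graded. For the combined control and state error, the lower bounds need no regularity and extend to all shape-regular meshes. For $\delta=0$ and unmatched boundary conditions, we also construct one smooth, time-independent source whose maximum-in-time state error on quasi-uniform meshes is at least of order $h+\sqrt\tau$.

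**Keywords.** Thermo-poroelasticity; optimal control; effective storage; boundary layers; lower error bounds; graded meshes.

## 1. Introduction

Thermo-poroelasticity describes the interaction of deformation, fluid flow and heat conduction in a porous solid. The solid responds to only one combination of pressure and temperature, so the complementary combination is slowed down by storage alone. Lee [6] isolated this mechanism in an *effective storage condition*. Under that condition, he proved errors of order $h^s+\tau$, $s\le1$, for an optimal control problem with sufficiently regular solutions.

The experiments in [6] show second order in space, and they are almost insensitive to the storage matrix. This suggests a second-order estimate that is uniform in the storage. We show that the spatial part of such an estimate depends on the boundary conditions. In those experiments, pressure and temperature both vanish on the whole boundary. A single face that is drained but thermally insulated reduces the uniform order to one.

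### 1.1. The thermo-poroelastic consolidation model

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope whose boundary is divided into finitely many flat faces. Write $y=(p,\theta)$ for pressure and temperature, and $m=(m_p,m_\theta)$ for the controls. With $\alpha_p,\alpha_\theta>0$, put $c=(\alpha_p,\alpha_\theta)^\top$ and $c^\perp=(-\alpha_\theta,\alpha_p)^\top$. On $(0,T)\times\Omega$ we consider
$$-\operatorname{div}\mathcal C e(u)+\nabla(c\cdot y)=0,\qquad S\dot y+c\operatorname{div}\dot u+Ly=-m. \tag{1.1}$$
Here $e(u)$ is the symmetric gradient of the displacement and
$$Ly=(-\operatorname{div}\kappa_p\nabla p,\,-\operatorname{div}\kappa_\theta\nabla\theta).$$
The tensors $\mathcal C,\kappa_p,\kappa_\theta$ are constant, symmetric and positive definite.

The fields $u,p,\theta$ vanish on $\Gamma_d,\Gamma_p,\Gamma_\theta$, respectively. These are nonempty unions of faces, and $\Gamma_d\ne\partial\Omega$. On the remaining faces, the total traction or the corresponding conormal flux vanishes. The initial data are zero, so (1.1) agrees with the differentiated formulation of [6].

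The effective storage of [6] is $(c^\perp)^\top Sc^\perp$. We let it tend to zero along a segment:
$$S=S_0+\delta S_1,\quad 0\le\delta\le1,\qquad (c^\perp)^\top S_0c^\perp=0,\quad (c^\perp)^\top S_1c^\perp=1, \tag{1.2}$$
where $S_0,S_1$ are fixed symmetric positive semidefinite matrices. Examples include $S=\delta S_1$, and zero specific storage with a small heat capacity.

**Definition 1.1.** A face $F$ with outer normal $n$ is *unmatched* if either

- it belongs to exactly one of $\Gamma_p$ and $\Gamma_\theta$, or
- it belongs to neither, and $\kappa_pn$ is not parallel to $\kappa_\theta n$.

The boundary conditions are *matched* if no face is unmatched.

For the heat equation, control errors of order $h^2+\tau$ are classical [9, 11]. For Biot's model, first-order control estimates appear in [4] and, with reduced regularity requirements, in [7]. Parameter-robust quasi-optimality for the forward problem is proved in [5], and sharp rates for continuous vanishing-storage and vanishing-viscosity limits in [8]. These works have one scalar field, for which the effect studied here does not occur.

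Boundary layers are known to limit uniform convergence in other singularly perturbed problems, such as Reissner–Mindlin plates [14] and Darcy–Stokes flow [10]. Our proofs use the elimination of the displacement from [6, 15] and the resolvent method described in [16]. The graded meshes are those used by Pfefferer and Winkler [13] to approximate normal derivatives.

### 1.2. Primary contributions

All results concern the scheme of [6], with inf-sup stable elements of any fixed degree on shape-regular meshes. The control problem is the one specified in Section 2.3.

First, we prove lower bounds without regularity assumptions. If $F$ is unmatched and $h_F$ is the harmonic mean of the mesh size on $F$, the worst-case control and state error is at least a constant times
$$h^2+\frac{h_F^2}{\sqrt{\delta+h_F^2}}+\frac{\tau}{\delta+\tau}$$
(Theorem 4.2). In three dimensions, no shape-regular mesh with $n_h$ elements then does better than $n_h^{-1/2}$ uniformly in $\delta$. Second order on quasi-uniform meshes would correspond to $n_h^{-2/3}$.

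Second, we show that the loss also occurs for fixed smooth data. If a face $F$ is unmatched and $\delta=0$, one time-independent source produces a nodal state error at least of order $h_F+\sqrt\tau$ (Theorem 4.3).

Third, under $H^2$ elliptic regularity we prove matching upper bounds (Theorems 5.4–5.6). On quasi-uniform meshes the results are as follows.

| Quantity | Matched | Unmatched |
|---|---|---|
| Worst-case control error | $\asymp h^2+\frac{\tau}{\delta+\tau}$ | $\asymp\frac{h^2}{\sqrt{\delta+h^2}}+\frac{\tau}{\delta+\tau}$ |
| Worst nodal $L^2$ error for time-independent sources, $\delta=0$ | $\lesssim h^2+\tau$ | $\asymp h+\sqrt\tau$ |
| Norm of $m\mapsto\dot u$ from $L^2L^2$ to $L^2H^1$, $\delta>0$ | $\lesssim1$ | $\asymp\delta^{-1/4}$ |

We know of no earlier result that identifies this dichotomy or these exponents. There is no conflict with [6], where the storage is fixed and the constants depend on higher norms of the solution.

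### 1.3. Organization of the paper

Section 2 sets up the continuous problem. Section 3 describes the scheme and relates the control error to the solution operators. Sections 4 and 5 contain the lower and upper bounds.

## 2. Well-posedness

### 2.1. Notations

Let $V,Q,\Psi$ be the $H^1$ spaces carrying the Dirichlet conditions for $u,p,\theta$. Set $X=Q\times\Psi$ and $H=L^2(\Omega)^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ pairing and norm over $\Omega$ or $(0,T)\times\Omega$, according to the argument. Operator norms refer to these norms. The $H^k(\Omega)$ norm is $\|\cdot\|_k$, and $\langle\cdot,\cdot\rangle$ is the $L^2(\partial\Omega)$ pairing. All forms are extended bilinearly to complex functions.

The constants $C$, and those in $\lesssim$ and $\asymp$, are independent of $\delta$, $\tau$ and the mesh. They may depend on the other fixed data, the polynomial degree, and the shape-regularity, mesh-grading and inf-sup constants.

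### 2.2. The reduced problem

For $y=(p,\theta)$ and $v=(q,\psi)$, let
$$a(y,v)=(\kappa_p\nabla p,\nabla q)+(\kappa_\theta\nabla\theta,\nabla\psi),\qquad a_u(u,w)=(\mathcal Ce(u),e(w)).$$
As in [6, Lemma 2.1], the elastic lift $u_v\in V$ of $v\in H$ solves $a_u(u_v,w)=(c\cdot v,\operatorname{div}w)$ for all $w\in V$. It satisfies $\|u_v\|_1\asymp\|c\cdot v\|$. The effective mass operator is
$$Mv=Sv+c\operatorname{div}u_v,\qquad (Mv,v')=(Sv,v')+a_u(u_v,u_{v'}).$$
By (1.2), $S_0$ is a multiple of $cc^\top$, and $S_1+cc^\top$ is positive definite. Hence
$$(Mv,v)\asymp\|c\cdot v\|^2+\delta\|v\|^2,\qquad \|Mv\|\lesssim\|c\cdot v\|+\delta\|v\|. \tag{2.1}$$
With $g=-m$, system (1.1) becomes $u=u_y$ and
$$\tfrac{d}{dt}(My,v)+a(y,v)=(g,v)\quad\forall v\in X,\qquad My(0)=0. \tag{2.2}$$

By compactness, $X$ has an $a$-orthonormal basis $\{\varphi_j\}$ with $(M\varphi_j,v)=\sigma_ja(\varphi_j,v)$ and $\sigma_j\ge0$. In this basis, (2.2) reads
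$$\sigma_j\dot y_j+y_j=(g,\varphi_j),\qquad \sigma_jy_j(0)=0.$$
Each scalar solution operator is a contraction on $L^2(0,T)$. Thus the solution $y=\mathcal Gg$ is well defined, also for $\delta=0$. The adjoint $\mathcal G^*$ is obtained by time reversal, and
$$\|\mathcal Gg\|_{L^2(0,T;X)}+\|\mathcal G^*g\|_{L^2(0,T;X)}\lesssim\|g\|_{L^2(0,T;X')}. \tag{2.3}$$

For $z$ in the sector $\Sigma=\{|\arg z|\le3\pi/4\}$, put $A_z(v,w)=a(v,w)+z(Mv,w)$. For $f\in H$, let $G(z)f\in X$ solve $A_z(G(z)f,v)=(f,v)$ for all $v\in X$. With $f_j=(f,\varphi_j)$,
$$G(z)f=\sum_j\frac{f_j\varphi_j}{1+z\sigma_j}.$$
For real $f$ and $z>0$,
$$(G(z)f,f)=\max_{v\in X}\,\{2(f,v)-A_z(v,v)\}. \tag{2.4}$$
If $g=f$ on $(0,t]$, then, with the convention $e^{-t/0}=0$,
$$(y(t),f)=\sum_jf_j^2(1-e^{-t/\sigma_j})\ge(G(1/t)f,f). \tag{2.5}$$

Fields of the form $\zeta c^\perp$ have zero elastic lift. Their diffusion tensor is $\kappa_*=\alpha_\theta^2\kappa_p+\alpha_p^2\kappa_\theta$. Let $\mathcal D$ consist of all $\zeta\in H^2(\Omega)\cap Q\cap\Psi$ with $\kappa_*\nabla\zeta\cdot n=0$ outside $\Gamma_p\cup\Gamma_\theta$.

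**Lemma 2.1.** *For $\zeta\in\mathcal D$ and $v\in X$,*
$$a(\zeta c^\perp,v)=(L(\zeta c^\perp),v)+\langle b_\zeta,c\cdot v\rangle,$$
*where*
$$b_\zeta=\begin{cases}(\alpha_p/\alpha_\theta)\,\kappa_\theta\nabla\zeta\cdot n&\text{outside }\Gamma_\theta,\\ -(\alpha_\theta/\alpha_p)\,\kappa_p\nabla\zeta\cdot n&\text{outside }\Gamma_p,\\ 0&\text{on }\Gamma_p\cap\Gamma_\theta.\end{cases}$$
*If the boundary conditions are matched, then $b_\zeta=0$.*

*Proof.* The first two formulas agree where both apply, because $\zeta\in\mathcal D$. Green's formula gives the boundary integrand
$$-\alpha_\theta(\kappa_p\nabla\zeta\cdot n)\,q+\alpha_p(\kappa_\theta\nabla\zeta\cdot n)\,\psi.$$
Since $q=0$ on $\Gamma_p$ and $\psi=0$ on $\Gamma_\theta$, this equals $b_\zeta\,c\cdot v$. In the matched case $\Gamma_p=\Gamma_\theta$, and on the other faces $\kappa_\theta n$ is parallel to $\kappa_*n$. ∎

### 2.3. The optimal control problem

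Let $\mathcal Sm=-(u_{\mathcal Gm},\mathcal Gm)$ be the state $x=(u,p,\theta)$. Given a square-integrable target $x_C$, we minimize
$$j(m)=\tfrac12\big(W(\mathcal Sm-x_C),\mathcal Sm-x_C\big)+\tfrac12(\gamma m,m)$$
subject to constant box constraints with zero in their interior. The matrices $\gamma$ and $W$ are diagonal with positive entries, except that the displacement weight may vanish.

Let $\mathcal P$ be the pointwise projection onto the box. The unique minimizer $\bar m$ and its state $\bar x$ are characterized by
$$\bar m=\mathcal P\big(-\gamma^{-1}\mathcal S^*W(\bar x-x_C)\big). \tag{2.6}$$

## 3. Discrete formulation

### 3.1. Finite element approximation

We use conforming, shape-regular simplicial meshes that respect the faces, with element diameters $h_K$ and $h=\max h_K\le1$. The spaces $V_h\subset V$ and $X_h=Q_h\times\Psi_h\subset X$ consist of piecewise polynomials of degree at most $k_0$. They contain all piecewise linear functions in $V$ and $X$. We assume the inf-sup condition of [6]:
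$$\|\chi\|\lesssim\sup_{0\ne w\in V_h}\frac{(\chi,\operatorname{div}w)}{\|w\|_1}\qquad\forall\chi\in c\cdot X_h. \tag{3.1}$$
Let $u_{v,h}\in V_h$ be the Galerkin approximation of $u_v$, and put $M_hv=Sv+c\operatorname{div}u_{v,h}$. Then $0\le M_h\le M$ on $H$, and (3.1) gives
$$(M_hv,v)\gtrsim\|c\cdot v\|^2+\delta\|v\|^2\quad\text{for all }v\in H\text{ with }c\cdot v\in c\cdot X_h. \tag{3.2}$$
Replacing $(X,M)$ by $(X_h,M_h)$ defines $\mathcal G_h$, $A_{z,h}$, $G_h(z)$, $\sigma_{j,h}$, $\varphi_{j,h}$ and $f_{j,h}$.

Let $\tau=T/N\le1$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$. After elimination of $u_h^k=u_{y_h^k,h}$, the scheme of [6] is
$$(M_h(y_h^k-y_h^{k-1}),v)+\tau a(y_h^k,v)=\int_{I_k}(g,v)\,dt\quad\forall v\in X_h,\qquad y_h^0=0. \tag{3.3}$$
Set $\mathcal G_{h\tau}g=y_h^k$ on $I_k$. Both $\mathcal G_h$ and $\mathcal G_{h\tau}$ satisfy (2.3).

**Lemma 3.1.** $\|\mathcal G_h-\mathcal G_{h\tau}\|\lesssim\tau/(\delta+\tau)$.

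*Proof.* By (2.3), it suffices to prove the bound $\tau/\delta$ for $\delta>0$.

Consider a scalar mode $\sigma\dot w+w=r$, $w(0)=0$, with dG(0) approximation $w_\tau$. Let $\tilde w=w(t_k)$ on $I_k$. Testing with $\dot w$ gives $\|\dot w\|\le\|r\|/\sigma$, so $\|w-\tilde w\|\le\tau\|r\|/\sigma$. The function $\tilde w-w_\tau$ solves the scalar scheme with source $\tilde w-w$, and that scheme is a contraction. Thus $\|w-w_\tau\|\le2\tau\|r\|/\sigma$.

Let $e=(\mathcal G_h-\mathcal G_{h\tau})g$. Summing over the modes and using (3.2) twice,
$$\delta\|e\|^2\lesssim(M_he,e)\le4\tau^2\int_0^T\sum_j\frac{(g,\varphi_{j,h})^2}{\sigma_{j,h}}=4\tau^2\int_0^T\max_{0\ne v\in X_h}\frac{(g,v)^2}{(M_hv,v)}\lesssim\frac{\tau^2}{\delta}\|g\|^2.\qquad∎$$

### 3.2. The worst-case error

Variational discretization [3] replaces $\mathcal S$ by the discrete state map $\mathcal S_{h\tau}$. This gives a functional $j_h$ and an optimal pair $(m_h,x_h)$, which satisfies the analogue of (2.6). Define
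$$\mathcal E_m=\sup_{x_C\ne0}\frac{\|\bar m-m_h\|}{\|x_C\|},\qquad \mathcal E=\sup_{x_C\ne0}\frac{\|\bar m-m_h\|+\|\bar x-x_h\|}{\|x_C\|},\qquad D=\mathcal G-\mathcal G_{h\tau}.$$

**Lemma 3.2.** *We have $\|D\|\lesssim\mathcal E\lesssim\|\mathcal S-\mathcal S_{h\tau}\|$. Moreover, for all $g,g'\in L^2(0,T;H)$,*
$$|(Dg,g')|\lesssim\mathcal E_m\|g\|\|g'\|+\|\mathcal S-\mathcal S_{h\tau}\|\,\|\mathcal G_{h\tau}g\|\,\|\mathcal G^*g'\|. \tag{3.4}$$

*Proof.* From $j(\bar m)\le j(0)$ we get $\|\bar m\|\lesssim\|x_C\|$. The two variational inequalities and the strong convexity of $j_h$ give
$$\|\bar m-m_h\|\lesssim\|j'(\bar m)-j_h'(\bar m)\|\lesssim\|\mathcal S-\mathcal S_{h\tau}\|\|x_C\|.$$
The upper bound for $\mathcal E$ now follows from
$$x_h-\bar x=\mathcal S_{h\tau}(m_h-\bar m)-(\mathcal S-\mathcal S_{h\tau})\bar m. \tag{3.5}$$

For the other claims, fix $g'$ and $s>0$, and put $\bar m=\mathcal P(s\gamma^{-1}\mathcal G^*g')$. Choose $x_C$ with the same displacement as $\mathcal S\bar m$ and with $W(\mathcal S\bar m-x_C)=(0,sg')$. By (2.6), $\bar m$ is optimal for this target, and $\|x_C\|\lesssim s\|g'\|$. The discrete control satisfies
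$$m_h=\mathcal P\big(s\gamma^{-1}\mathcal G_{h\tau}^*g'-\gamma^{-1}\mathcal S_{h\tau}^*W(x_h-\bar x)\big). \tag{3.6}$$
Since $\mathcal P$ is nonexpansive,
$$\|\mathcal P(s\gamma^{-1}\mathcal G^*g')-\mathcal P(s\gamma^{-1}\mathcal G_{h\tau}^*g')\|\lesssim s\,\mathcal E\|g'\|.$$
If $v_s\to v$ in $L^2$ as $s\downarrow0$, then $\mathcal P(sv_s)/s\to v$, because zero is interior to the box. Dividing by $s$ therefore gives $\|D^*g'\|\lesssim\mathcal E\|g'\|$.

If we first insert (3.5) into (3.6), the same limit gives
$$\|D^*g'-\mathcal S_{h\tau}^*W(\mathcal S-\mathcal S_{h\tau})\gamma^{-1}\mathcal G^*g'\|\lesssim\mathcal E_m\|g'\|.$$
Pairing with $g$ proves (3.4). ∎

## 4. Lower bounds

No elliptic regularity is used in this section. For a face $F$, let $h(x)$ be the diameter of the element adjacent to $x\in F$, and define
$$\frac1{h_F}=\frac1{|F|}\int_F\frac{dx}{h(x)}.$$
Then $h_F\le h$, and $h_F\asymp h$ on quasi-uniform meshes.

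### 4.1. The boundary layer

At frequency $z=\varepsilon^{-2}$, an unmatched face carries a layer of width $\varepsilon$. The next lemma shows that its contribution to the resolvent is linear in $\varepsilon$. The discrete contribution is at most quadratic.

**Lemma 4.1.** *Let $F$ be unmatched. There is $\ell_0\in(0,1]$ with the following property. Suppose that*
$$0<\varepsilon\le\ell\le\ell_0,\qquad \delta\ell^2\le\varepsilon^2,\qquad z=\varepsilon^{-2}.$$
*Then there are a number $\Phi_*$ and a real $f\in C^\infty(\overline\Omega)^2$, with $\|f\|\lesssim1$ and support of diameter at most $2\ell$, such that*
$$(G(z)f,f)-\Phi_*\asymp\ell\varepsilon,\qquad (G_h(z)f,f)-\Phi_*\le C\ell\varepsilon\min\{1,\varepsilon/h_F\}, \tag{4.1}$$
$$\|c\cdot G(z)f\|\gtrsim\ell^{1/2}\varepsilon^{3/2}. \tag{4.2}$$
*The constants do not depend on $\ell$ or $\varepsilon$. If $\delta=0$ and $\ell=\ell_0$, then $f$ and $\Phi_*$ can be chosen independently of $\varepsilon$ and of the mesh.*

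*Proof.* **The source.** Choose coordinates $x=(x',x_d)$ and $\ell_0$ so that $F\subset\{x_d=0\}$ and $\{|x'|<3\ell_0,\ 0\le x_d<3\ell_0\}\subset\Omega\cup F$. Let $\beta(x')\not\equiv0$ and $\omega(x_d)$ be smooth with small supports, with $\omega=1$ near zero.

- If $F$ belongs to exactly one Dirichlet boundary, put $\zeta_0=x_d\beta(x')\omega(x_d)$.
- Otherwise $\kappa_*n$ is parallel to some vector $(r',1)$, and we put $\zeta_0=\beta(x'-x_dr')\omega(x_d)$.

We may assume that $\zeta_0$ is supported in the unit ball. For $x_0\in F$ with $|x_0|<\ell_0$, define
$$\zeta(x)=\ell^{2-d/2}\zeta_0\big((x-x_0)/\ell\big),\qquad y_*=\zeta c^\perp,\qquad f=Ly_*+zSy_*.$$
Then $\zeta\in\mathcal D$. The flux $b=b_\zeta$ is a rescaled nonzero multiple of $\beta$ in the first case. In the second, it is a rescaled nonzero directional derivative of $\beta$, since $\kappa_\theta n$ is not parallel to $\kappa_*n$. By scaling and $Sc^\perp=\delta S_1c^\perp$,
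$$\|b\|_{L^2(F)}^2\asymp\ell,\qquad \|\nabla'b\|_{L^2(F)}^2\lesssim\ell^{-1},\qquad \|f\|\lesssim1+z\delta\ell^2\lesssim1.$$
Averaging over $x_0$ and applying Fubini's theorem, we can choose $x_0$ so that
$$\int_F\frac{b^2}{h(x)}\,dx\lesssim\frac{\ell}{h_F}. \tag{4.3}$$
If $\ell=\ell_0$, then $b$ is bounded and $x_0=0$ works for every mesh. If also $\delta=0$, then $Sy_*=0$, so $f$ does not depend on $\varepsilon$.

**Completing the square.** Since $c\cdot y_*=0$, we have $My_*=M_hy_*=Sy_*$. Lemma 2.1 gives
$$(f,v)=A_z(y_*,v)-\langle b,c\cdot v\rangle,$$
and the same holds with $A_{z,h}$. Put $\Phi_*=A_z(y_*,y_*)$, which equals $a(y_*,y_*)$ if $\delta=0$. Substituting $v=y_*+w$ in (2.4) and its discrete analogue yields
$$\begin{aligned}(G(z)f,f)-\Phi_*&=\max_{w\in X}\,\{-2\langle b,c\cdot w\rangle-A_z(w,w)\},\\ (G_h(z)f,f)-\Phi_*&=\max_{w\in X_h-y_*}\{-2\langle b,c\cdot w\rangle-A_{z,h}(w,w)\}.\end{aligned} \tag{4.4}$$

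**The two maxima.** Let $\mathbf e\in\mathbb R^2$ be the coordinate vector of a field with no Dirichlet condition on $F$. The function $w=b(x')(1-x_d/\varepsilon)_+\mathbf e$, extended by zero outside the cylinder above, lies in $X$. It satisfies $\langle b,c\cdot w\rangle\asymp\ell$ and $A_z(w,w)\lesssim\ell/\varepsilon$. Optimizing over its multiples shows that the first maximum is $\gtrsim\ell\varepsilon$.

For every $w\in X$, the trace inequality $\|\chi\|_{L^2(\partial\Omega)}^2\lesssim\|\chi\|\|\chi\|_1$ gives
$$\langle b,c\cdot w\rangle^2\lesssim\ell\,\|c\cdot w\|\|w\|_1\lesssim\ell\varepsilon\big(\|w\|_1^2+z\|c\cdot w\|^2\big). \tag{4.5}$$
For $w\in X_h-y_*$ we have $c\cdot w\in c\cdot X_h$, so (3.2) applies. Hence both maxima are $\lesssim\ell\varepsilon$.

For these $w$, the function $c\cdot w$ is piecewise polynomial. The inverse trace inequality and (4.3) give
$$\langle b,c\cdot w\rangle^2\le\int_F\frac{b^2}{h(x)}\int_Fh(x)(c\cdot w)^2\lesssim\frac{\ell}{h_F}\|c\cdot w\|^2\lesssim\frac{\ell\varepsilon^2}{h_F}A_{z,h}(w,w).$$
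This proves (4.1).

Finally, the continuous maximizer $w=G(z)f-y_*$ satisfies $A_z(w,w)=-\langle b,c\cdot w\rangle\asymp\ell\varepsilon$. The first inequality in (4.5) then gives $(\ell\varepsilon)^2\lesssim\ell\|c\cdot w\|(\ell\varepsilon)^{1/2}$, which is (4.2). ∎

### 4.2. Lower bounds for the optimal control problem

**Theorem 4.2.** *For all boundary conditions,*
$$\mathcal E\ge\mathcal E_m\gtrsim h^2+\frac{\tau}{\delta+\tau}.$$
*If a face $F$ is unmatched, then also*
$$\mathcal E\gtrsim\frac{h_F^2}{\sqrt{\delta+h_F^2}}.$$

*Proof.* If $\mathcal G_{h\tau}g=0$, then (3.4) gives $\|\mathcal Gg\|\lesssim\mathcal E_m\|g\|$. We use two such sources.

First fix $0\ne\zeta\in C_0^\infty(\Omega)$ and $f=\zeta c^\perp$. Let $g=f$ on $(0,\tau/2)$, $g=-f$ on $(\tau/2,\tau)$, and $g=0$ afterwards. Then $\mathcal G_{h\tau}g=0$. For $t<\tau/2$, (2.4) and (2.5) give
$$(\mathcal Gg(t),f)\ge\frac{\|f\|^4}{A_{1/t}(f,f)}\gtrsim\frac{t}{t+\delta}.$$
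Therefore $\mathcal E_m\gtrsim\tau/(\delta+\tau)$.

Next take a fixed nonzero test function whose moments of degree at most $k_0$ vanish. Rescale it to a function $\zeta$ supported in the inscribed ball of a largest element. Then $y=t\zeta c^\perp$ solves (2.2) with $g=\zeta Sc^\perp+tL(\zeta c^\perp)$. This source is orthogonal to $X_h$, and $\|g\|\lesssim h^{-2}\|y\|$. Therefore $\mathcal E_m\gtrsim h^2$.

Now let $F$ be unmatched, and put $\varepsilon=\vartheta h_F$ with a small constant $\vartheta\le\ell_0$. For any $\ell$ allowed in Lemma 4.1, take the corresponding $f$ and set
$$g(t)=\sqrt{2z}\,e^{z(t-T)}f.$$
Then $\|g\|\lesssim1$ and
$$\mathcal Gg(t)=\sqrt{2z}\,e^{z(t-T)}G(z)f-\sqrt{2z}\,e^{-zT}\sum_j\frac{f_je^{-t/\sigma_j}}{1+z\sigma_j}\varphi_j. \tag{4.6}$$
Thus $(\mathcal Gg,g)=(G(z)f,f)+O(e^{-zT})$, and likewise for $\mathcal G_h$. Since $e^{-zT}\lesssim\varepsilon^3\le\vartheta\ell\varepsilon$, (4.1) gives
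$$((\mathcal G-\mathcal G_h)g,g)\ge(C^{-1}-C\vartheta)\,\ell\varepsilon.$$
Fix $\vartheta$ so that the bracket is positive. This choice is independent of $\ell$. By Lemma 3.1 and the temporal lower bound just proved,
$$\ell h_F\lesssim|(Dg,g)|+\mathcal E_m. \tag{4.7}$$
The right side is $\lesssim\mathcal E$ by Lemma 3.2. The choice $\ell=\min\{\ell_0,\varepsilon/\sqrt\delta\}$ completes the proof. ∎

Let $n_h$ be the number of elements. Summing over the mesh facets $E\subset F$ and using Hölder's inequality,
$$h_F^{-1}\lesssim\sum_E|E|^{1-1/(d-1)}\lesssim n_h^{1/(d-1)}.$$
So if a face is unmatched and $\delta\le n_h^{-2/(d-1)}$, then $\mathcal E\gtrsim n_h^{-1/(d-1)}$ for every time step. This gives the barrier $n_h^{-1/2}$ in three dimensions.

### 4.3. An example with smooth data

The targets above depend on the discretization. The next source does not.

**Theorem 4.3.** *Let $\delta=0$ and let $F$ be unmatched. There are $f\in C^\infty(\overline\Omega)^2$ and $\tau_0>0$ such that, for the time-independent source $g=f$, every mesh and every $\tau\le\tau_0$,*
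$$\max_{1\le k\le N}|(y(t_k)-y_h^k,f)|\gtrsim h_F+\sqrt\tau.$$
*In particular, the same lower bound holds for $\max_k\|y(t_k)-y_h^k\|$.*

*Proof.* Take $f$ and $\Phi_*$ from Lemma 4.1 with $\ell=\ell_0$, and call the maximum $e$. For all $k\ge1$, put
$$\xi^k=\sum_jf_j^2(1-e^{-t_k/\sigma_j}),\qquad \xi_h^k=\sum_jf_{j,h}^2\Big(1-\Big(\frac{\sigma_{j,h}}{\sigma_{j,h}+\tau}\Big)^k\Big).$$
Then $e=\max_{k\le N}|\xi^k-\xi_h^k|$.

Letting $z\to\infty$ in (4.1) shows that $\Phi_*=\sum_{\sigma_j=0}f_j^2$. Consequently,
$$\sum_{\sigma_j>0}f_j^2\frac{t}{t+\sigma_j}\asymp\sqrt t\qquad(0<t\le\ell_0^2).$$
Let $\mu(r)=\sum_{0<\sigma_j\le r}f_j^2$. If $t\le r<\sigma$, then $\frac{t}{t+\sigma}\le\frac{2t}{r}\frac{r}{r+\sigma}$. Hence $\sqrt t\lesssim\mu(r)+t/\sqrt r$ for $t\le r\le\ell_0^2$. Taking $t$ to be a small fixed multiple of $r$ gives
$$\mu(r)\gtrsim\sqrt r. \tag{4.8}$$

**The temporal bound.** Temporal and spatial errors could cancel at a single node, so we combine several nodes. Let $2\le J\le N$ and $\tau\le\ell_0^2$. Define $\Delta_J\xi=\sum_{k=1}^J(-1)^{k+1}\binom Jk\xi^k$. This operation maps the sequence $1-x^k$ to $(1-x)^J$.

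If $\sigma_j\le\tau/\log(2J)$, then $(1-e^{-\tau/\sigma_j})^J\ge1/2$. By (4.8),
$$\Delta_J\xi=\sum_jf_j^2(1-e^{-\tau/\sigma_j})^J\ge\Phi_*+C^{-1}\sqrt{\tau/\log(2J)}.$$
Bernoulli's inequality and (4.1) give
$$\Delta_J\xi_h=\sum_j\frac{f_{j,h}^2}{(1+\sigma_{j,h}/\tau)^J}\le(G_h(J/\tau)f,f)\le\Phi_*+C\sqrt{\tau/J}.$$
Here $C$ is independent of $J$, and $|\Delta_J(\xi-\xi_h)|\le2^Je$. Fixing a large $J$ gives $e\gtrsim\sqrt\tau$ for $\tau\le\tau_0:=\min\{\ell_0^2,T/J\}$.

**The spatial bound.** Put $\varepsilon=\vartheta h_F$ and $z=\varepsilon^{-2}$, with $\vartheta\le\ell_0$ a small constant. If $z\tau>1$, the temporal bound already gives $e\gtrsim h_F$.

Otherwise, the weights $\omega_k=z\tau(1-z\tau)^{k-1}$ are nonnegative and sum to one. Summing geometric series,
$$\sum_{k\ge1}\omega_k\xi_h^k=(G_h(z)f,f)\le\Phi_*+C\vartheta\varepsilon.$$
All $\xi^k$ are at least $\Phi_*$. By (2.5) and (4.1), $\xi^k\ge\Phi_*+C^{-1}\varepsilon$ when $t_k\ge\varepsilon^2/2$. These indices have total weight at least $1/2$, since $\omega_k\le z\tau$.

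Both sequences are bounded, and the indices $k>N$ have total weight at most $e^{-zT}\lesssim\vartheta\varepsilon$. Thus $e\ge(C^{-1}-C\vartheta)\varepsilon$, and a small $\vartheta$ gives $e\gtrsim h_F$. ∎

## 5. A priori error analysis

In this section we assume the following regularity of the stationary problems.

**(R1)** For $(\kappa,Y)=(\kappa_p,Q)$, $(\kappa_\theta,\Psi)$ and $(\kappa_*,Q\cap\Psi)$, the solution $w\in Y$ of $(\kappa\nabla w,\nabla v)=(r,v)$, $v\in Y$, satisfies $\|w\|_2\lesssim\|r\|$.

**(R2)** The solution $w\in V$ of $a_u(w,v)=(r,v)+(\chi,\operatorname{div}v)$, $v\in V$, satisfies $\|w\|_2\lesssim\|r\|+\|\chi\|_1$.

These assumptions are compatible with both cases of Definition 1.1. Take an isotropic material with Poisson ratio $0<\nu<1/2$ on a right isosceles triangle, clamped along its legs. Let $\Gamma_p,\Gamma_\theta$ be any nonempty unions of sides. All angles are at most $\pi/2$, which gives (R1) [1].

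For (R2), it suffices that no corner exponent $\lambda$ has $0<\operatorname{Re}\lambda\le1$ [2, 12]. With $\varkappa=3-4\nu>1$, the exponents at the right angle and at the two mixed corners solve, respectively,
$$\varkappa^2\sin^2(\lambda\pi/2)=\lambda^2,\qquad \varkappa\sin^2(\lambda\pi/4)+\lambda^2/2=(\varkappa+1)^2/4.$$
In this strip $|\sin(\lambda\pi/2)|\ge|\lambda|$, and the left side of the second equation has real part at most $(\varkappa+1)/2$. So neither equation has a root there.

### 5.1. Analysis of the resolvent

For $z\in\Sigma$, put $\varepsilon=\min\{1,|z|^{-1/2}\}$ and $\ell=\min\{1,\varepsilon/\sqrt\delta\}$, so that $\varepsilon\le\ell$. Define
$$|||v|||^2=\|v\|_1^2+\varepsilon^{-2}\|c\cdot v\|^2+\ell^{-2}\|v\|^2,$$
$$\eta(v)=\inf_{v_h\in X_h}|||v-v_h|||+\varepsilon^{-1}\inf_{w_h\in V_h}\|u_v-w_h\|_1.$$
For $s,s'\ge0$ and $z\in\Sigma$,
$$|s+zs'|\gtrsim s+|z|s'. \tag{5.1}$$
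By (2.1), (3.2) and (5.1), the forms $A_z$ and $A_{z,h}$ are uniformly bounded on $X$ in the norm $|||\cdot|||$. They are uniformly coercive in modulus on $X$ and $X_h$, respectively.

**Lemma 5.1.** *For $f,f'\in H$ and $z\in\Sigma$,*
$$|((G(z)-G_h(z))f,f')|\lesssim\eta(G(z)f)\,\eta(G(z)f').$$

*Proof.* Write $y=G(z)f$ and $y_h=G_h(z)f$, and define $y',y_h'$ from $f'$ in the same way. Let $r_v=u_v-u_{v,h}$. Galerkin orthogonality gives
$$((M-M_h)v,w)=a_u(r_v,r_w),\qquad \varepsilon^{-1}\|r_v\|_1\lesssim\eta(v)\lesssim|||v|||.$$
For $v_h,w_h\in X_h$,
$$A_{z,h}(y_h-v_h,w_h)=A_{z,h}(y-v_h,w_h)+z\,a_u(r_y,r_{w_h}).$$
Coercivity now yields $|||y-y_h|||+\varepsilon^{-1}\|r_{y_h}\|_1\lesssim\eta(y)$. The same holds for $y'$. The claim follows from
$$(y-y_h,f')=A_z(y-y_h,y')=A_z(y-y_h,y'-y_h')-z\,a_u(r_{y_h},r_{y_h'}).\qquad∎$$

**Lemma 5.2.** *Let $\|f\|\le1$ and $z\in\Sigma$. Then $G(z)f=\zeta c^\perp+y_1+y_2$, where $\zeta\in\mathcal D$ and $\|\zeta\|_k\lesssim\ell^{2-k}$ for $k=0,1,2$. Put*
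$$Y_i=(y_i,\varepsilon^{-1}u_{y_i}),\qquad B_1=\varepsilon,\qquad B_2=\sqrt{\ell\varepsilon},\qquad \rho=\operatorname{dist}(\cdot,\partial\Omega).$$
*Then*
$$|||y_i|||+\|Y_i\|_1+\varepsilon\|Y_i\|_2\lesssim B_i\quad(i=1,2),\qquad \|\rho\nabla^2Y_2\|\lesssim B_2. \tag{5.2}$$
*In the matched case $y_2=0$. If $\delta=0$, then $\zeta$ is independent of $z$.*

*Proof.* Let $\zeta\in Q\cap\Psi$ solve
$$(\kappa_*\nabla\zeta,\nabla v)+z\delta(\zeta,v)=(c^\perp\cdot f,v)\qquad\forall v\in Q\cap\Psi.$$
The energy estimate and (R1) give the bounds for $\zeta$. Put $y_*=\zeta c^\perp$. The residual $f-Ly_*-zSy_*$ is pointwise orthogonal to $c^\perp$. It therefore equals $rc$ for a scalar function $r$, and $\|r\|\lesssim1$ because $Sc^\perp=\delta S_1c^\perp$.

By Lemma 2.1, the decomposition holds with $y_1,y_2\in X$ defined by
$$A_z(y_1,v)=(r,c\cdot v),\qquad A_z(y_2,v)=-\langle b_\zeta,c\cdot v\rangle\qquad\forall v\in X. \tag{5.3}$$
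The trace inequality gives $\|b_\zeta\|^2_{L^2(\partial\Omega)}\lesssim\|\zeta\|_1\|\zeta\|_2\lesssim\ell$ and $\|c\cdot v\|^2_{L^2(\partial\Omega)}\lesssim\varepsilon|||v|||^2$. Hence $|||y_i|||\lesssim B_i$.

By (2.1), $\|zMy_i\|\lesssim B_i/\varepsilon$. Moreover,
$$a(y_1,v)=(rc-zMy_1,v),\qquad a(y_*+y_2,v)=(Ly_*-zMy_2,v).$$
Since $B_i\ge\varepsilon$, (R1) gives $\|y_i\|_2\lesssim B_i/\varepsilon$. For the lifts, $\|u_v\|_1\lesssim\varepsilon|||v|||$, and $\|u_v\|_2\lesssim|||v|||$ by (R2). This proves the first part of (5.2). It also proves the second part when $|z|\le1$.

Now let $|z|>1$, and write $y=y_2$, $u=u_{y_2}$ and $\chi=c\cdot y$. In $\Omega$,
$$Ly+zSy+zc\operatorname{div}u=0,\qquad \operatorname{div}\mathcal Ce(u)=\nabla\chi. \tag{5.4}$$
In particular, $|\nabla\chi|\lesssim|\nabla^2u|$ pointwise.

Let a prime denote a spatial partial derivative. Differentiate the first equation and test it with $\rho^2\bar y'\in H_0^1$. Differentiate the conjugate of the second and test it with $\rho^2u'\in H_0^1$. With $\kappa=\operatorname{diag}(\kappa_p,\kappa_\theta)$, we obtain
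$$\int\rho^2\kappa\nabla y'\cdot\nabla\bar y'+z\int\rho^2\big(Sy'\cdot\bar y'+\bar\chi'\operatorname{div}u'\big)=O(\|\rho\nabla^2y\|\|\nabla y\|),$$
$$\int\rho^2\bar\chi'\operatorname{div}u'=\int\rho^2\,\mathcal Ce(u'):e(\bar u')+O(\|\rho\nabla^2u\|\|\nabla u\|).$$
Insert the second identity into the first. Apply (5.1), use Korn's inequality for $\rho u'\in H_0^1$, and sum over the derivatives. The result is
$$\|\rho\nabla^2Y_2\|^2\lesssim\|\rho\nabla^2Y_2\|\|\nabla Y_2\|+\|\nabla Y_2\|^2,$$
which completes the proof. ∎

We call a mesh family *graded* if, as in [13],
$$h_K^2\lesssim h^2\big(h^2+\operatorname{dist}(K,\partial\Omega)\big)\quad\text{for all }K. \tag{5.5}$$
Define $R_h=h^2$ if the boundary conditions are matched or the meshes are graded. Otherwise, define $R_h=h^2/\sqrt{\delta+h^2}$. In every case $h^2\lesssim R_h\le h$.

**Lemma 5.3.** $\sup_{z\in\Sigma}\|G(z)-G_h(z)\|\lesssim R_h$.

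*Proof.* By Lemma 5.1, it suffices to bound $\eta^2$ by $CR_h$ for each of the three terms in Lemma 5.2.

Approximate $\zeta c^\perp$ by its piecewise linear interpolant if $h\le\ell$, and by zero otherwise. The error is parallel to $c^\perp$, so $\eta(\zeta c^\perp)\lesssim h$.

Approximate $Y_i$ by its interpolant if $h\le\varepsilon$, and by zero otherwise. This gives $\eta(y_i)\lesssim B_i\min\{1,h/\varepsilon\}$. Hence $\eta(y_1)\lesssim h$ and
$$\eta(y_2)^2\lesssim\ell\min\{\varepsilon,h^2/\varepsilon\}\le\min\{h,h^2/\sqrt\delta\}\asymp\frac{h^2}{\sqrt{\delta+h^2}}.$$

It remains to treat $y_2$ on graded meshes. If $\varepsilon\le h^2$, then $\eta(y_2)^2\lesssim\varepsilon\le h^2$. Suppose that $\varepsilon>h^2$.

Let $\Pi v$ be the piecewise linear function with the following nodal values. At a boundary vertex, take the value of $v$. At an interior vertex, take the mean of $v$ over the largest ball centered there and contained in the adjacent elements.

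The operator $\Pi$ preserves affine functions and all the Dirichlet conditions, and it commutes with $v\mapsto c\cdot v$. With $\widetilde K$ the element patch of $K$, the Bramble–Hilbert lemma gives
$$\|v-\Pi v\|_{L^2(K)}+h_K\|\nabla(v-\Pi v)\|_{L^2(K)}\lesssim h_K^2\|\nabla^2v\|_{L^2(\widetilde K)}.$$
If $K$ has no boundary vertex, it also gives $\|v-\Pi v\|_{L^2(K)}\lesssim h_K\|\nabla v\|_{L^2(\widetilde K)}$. If $K$ has a boundary vertex, then $h_K\lesssim h^2<\varepsilon\le\ell$.

By (5.4), $\varepsilon^{-1}|\nabla(c\cdot y_2)|\lesssim|\nabla^2Y_2|$. Therefore, using (5.5) and then (5.2),
$$\begin{aligned}\eta(y_2)^2&\lesssim\sum_Kh_K^2\big(\|\nabla^2Y_2\|_{L^2(\widetilde K)}^2+\ell^{-2}\|\nabla y_2\|_{L^2(\widetilde K)}^2\big)\\ &\lesssim h^2\big(\varepsilon\|\nabla^2Y_2\|^2+\|\rho\nabla^2Y_2\|\|\nabla^2Y_2\|+\ell^{-2}B_2^2\big)\lesssim h^2.\qquad∎\end{aligned}$$

### 5.2. Sharp estimates for controls and states

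**Theorem 5.4.** *Assume (R1) and (R2).*

(i) *If a face is unmatched and the meshes are quasi-uniform, then*
$$\mathcal E_m\asymp\mathcal E\asymp\frac{h^2}{\sqrt{\delta+h^2}}+\frac{\tau}{\delta+\tau}.$$

(ii) *If the boundary conditions are matched, or the meshes are graded, then*
$$\mathcal E_m\asymp\mathcal E\asymp h^2+\frac{\tau}{\delta+\tau}.$$

*Proof.* Extend sources by zero in time. Plancherel's theorem and Lemma 5.3 give $\|\mathcal G-\mathcal G_h\|\lesssim R_h$. By (R2) and the Aubin–Nitsche argument, $\|u_v-u_{v,h}\|\lesssim h^2\|v\|_1$. Together with (2.3) and Lemmas 3.1 and 3.2, this gives
$$\mathcal E\lesssim\|\mathcal S-\mathcal S_{h\tau}\|\lesssim h^2+\|D\|\lesssim R_h+\frac{\tau}{\delta+\tau}. \tag{5.6}$$
Theorem 4.2 supplies all the lower bounds except the spatial one for $\mathcal E_m$ in (i).

For that bound, use (4.7) with $\ell=\min\{\ell_1,\varepsilon/\sqrt\delta\}$, where $\ell_1\le\ell_0$ is a constant to be chosen and $\varepsilon=\vartheta h_F\le\ell_1$. The support of $f$ has volume $O(\ell^d)$, and $H^1(\Omega)\subset L^6(\Omega)$. Hence $\|f\|_{X'}\lesssim\ell^{2/3}$, and (2.3) gives
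$$\|\mathcal G_{h\tau}g\|\,\|\mathcal G^*g\|\lesssim\ell^{4/3}.$$
By (5.6) and Theorem 4.2, $\|\mathcal S-\mathcal S_{h\tau}\|\lesssim h+\mathcal E_m$. Now (4.7) and (3.4) yield
$$\ell h\le C\mathcal E_m+C\ell^{4/3}h,$$
with $C$ independent of $\ell_1$. Fix $\ell_1$ so that $C\ell_1^{1/3}\le1/2$. Then $\mathcal E_m\gtrsim\ell h\asymp h^2/\sqrt{\delta+h^2}$.

In the remaining case $\vartheta h_F>\ell_1$, we have $h\asymp1$, and the bound $\mathcal E_m\gtrsim h^2$ suffices. ∎

The boundary mesh size $h^2$ in (5.5) is necessary on unmatched faces, in the sense of the harmonic mean. Indeed, suppose that the upper bound in (ii) holds for all $\delta$ and $\tau$. Taking $\delta=h_F^2$ and $\tau\to0$ in Theorem 4.2 forces $h_F\lesssim h^2$.

**Theorem 5.5.** *Assume (R1) and (R2). Let $\delta=0$, and let $g=f\in H$ be independent of time. Then*
$$\max_{1\le k\le N}\|y(t_k)-y_h^k\|\lesssim(h+\sqrt\tau)\|f\|.$$
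*For matched boundary conditions, the factor improves to $h^2+\tau$.*

*Proof.* Let $\Gamma$ consist of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/t$, joined by the arc $|z|=1/t$ in $\Sigma$. Computing mode by mode,
$$(\mathcal G-\mathcal G_h)g(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\big(G(z)-G_h(z)\big)f\,\frac{dz}{z}.$$
By Lemma 5.3, its norm is $\lesssim R_h\|f\|$, uniformly in $t>0$.

For $x>0$ and $k\ge1$,
$$0\le(1+x)^{-k}-e^{-kx}\le\min\Big\{\frac1{1+x},\frac{kx^2}{2(1+x)^k}\Big\}\lesssim\frac{x}{(1+x)(2+x)}.$$
Set $x=\tau/\sigma_{j,h}$ and $z=1/\tau$. The last fraction equals $(1+z\sigma_{j,h})^{-1}-(1+2z\sigma_{j,h})^{-1}$. Modes with $\sigma_{j,h}=0$ have no temporal error.

The symmetric nonnegative operator $f\mapsto\mathcal G_hg(t_k)-y_h^k$ is thus bounded, as a quadratic form, by $C(G_h(z)-G_h(2z))$. By Lemma 5.3, its norm is $\lesssim R_h+\|G(z)-G(2z)\|$.

For real $f$ with $\|f\|\le1$, (5.3) shows that $y_1+y_2$ is $A_z$-orthogonal to $\zeta c^\perp$. Hence
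$$(G(z)f,f)=a(\zeta c^\perp,\zeta c^\perp)+A_z(y_1+y_2,y_1+y_2).$$
The first term is independent of $z$. By (5.2), the second is $O(\sqrt\tau)$, and it is $O(\tau)$ in the matched case. The same holds at $2z$, which proves the theorem. ∎

The same layer determines how the bound for $\dot u$ in [6, Theorem 2.2] depends on the effective storage.

**Theorem 5.6.** *Assume (R1) and (R2). For $\delta>0$, let $\Lambda(\delta)=\sup_{m\ne0}\|\dot u\|_{L^2(0,T;H^1)}/\|m\|$. Then $\Lambda(\delta)\lesssim1$ for matched boundary conditions, and $\Lambda(\delta)\asymp\delta^{-1/4}$ otherwise.*

*Proof.* Recall that $\|\dot u\|_1\asymp\|c\cdot\dot y\|$. For $\|f\|\le1$, Lemma 5.2 gives
$$|z|\,\|c\cdot G(z)f\|\lesssim1+\sqrt{\ell/\varepsilon}\le1+\delta^{-1/4},$$
and the second term is absent in the matched case. Plancherel's theorem gives both upper bounds.

For the lower bound, fix $\delta$ and use (4.6) with $\ell=\varepsilon/\sqrt\delta$ and $\varepsilon\to0$. The last term $r(t)$ in (4.6) satisfies $\int_0^T(M\dot r,\dot r)\,dt\lesssim ze^{-2zT}\to0$. By (4.2),
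$$\Lambda(\delta)\gtrsim z\,\ell^{1/2}\varepsilon^{3/2}=\delta^{-1/4}.\qquad∎$$

## 6. Conclusions

For fixed positive effective storage, zero initial data and body force, and $H^2$ regularity, the control estimate of [6] improves to $h^2+\tau$ for square-integrable targets, and no further. Along the families (1.2), the temporal term is exactly $\tau/(\delta+\tau)$. If a face is unmatched, the spatial order on quasi-uniform meshes falls from two to one as $\delta$ decreases to $h^2$. No fixed polynomial degree prevents this, whereas grading to boundary elements of size $h^2$ does.

The lower bounds of Section 4 hold on every Lipschitz polytope. The upper bounds use (R1) and (R2), and we have not determined the exact order when corner singularities violate these assumptions.
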